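# Several-Shot Federated Learning: The Minimax Error for Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a strongly convex expected loss in $d$ dimensions by $m$ machines. Each machine holds $n$ i.i.d. samples and sends $B$ bits in each of $R$ rounds. For losses with Lipschitz $k$-th derivatives, and fixed $d$, $k$ and $R$, we show that the minimax estimation error is
$$\tilde\Theta\left(\max\left\{\left(\frac{1}{\sqrt n\,(mB)^{1/d}}\right)^{k+k^2+\cdots+k^R},\ \frac1{\sqrt{mn}}\right\}\right).$$
The case $R=k=1$ is the one-shot theorem of Salehkaleybar, Sharifnassab and Golestani. The formula determines the exact number of rounds needed to reach the centralized rate. The lower bound holds for arbitrary protocols, and its constant does not depend on the dimension. It rests on a round elimination lemma for players who see noisy copies of a common input. The matching algorithm depends polynomially on $d$ in each round's error, and it can be run with one-bit messages.

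**Keywords:** Federated learning, Round complexity, Communication efficiency, Statistical optimization.

## 1 Introduction

When training data are spread over many devices, every synchronization with the server is slow and requires the devices to be online. A basic question in federated learning is therefore how many synchronizations are needed to learn as well as if the data were pooled.

We study this question in distributed statistical optimization. Each of $m$ machines draws $n$ convex losses on $\mathbb R^d$ from an unknown distribution. The losses have Lipschitz derivatives of order $k$. After $R$ rounds of $B$-bit messages, a server must estimate the minimizer $\theta^*$ of the expected loss. Put
$$\rho=\frac1{\sqrt n\,(mB)^{1/d}},\qquad S_R=k+k^2+\cdots+k^R .$$
We prove the following.

- Every protocol has error $\tilde\Omega(\max\{\rho^{S_R},(mn)^{-1/2}\})$. Local computation and the content of the messages are unrestricted.
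- An explicit protocol attains this error up to polylogarithmic factors.
- The same rate is attainable for every budget $B\ge1$, once $m$ exceeds a polylogarithmic threshold.

### 1.1 Background

With all the data in one place, the optimal error is of order $(mn)^{-1/2}$. We call this the centralized rate.

#### 1.1.1 Upper bounds

Zhang, Duchi and Wainwright (2013) showed that averaging the local minimizers gives error $O((mn)^{-1/2}+n^{-1})$ when $k=2$. For $k=3$, a bias correction reduces the second term to $n^{-3/2}$. Huang and Huo (2015) reduced it to $n^{-2}$ for $k=2$ by spending a second round on a Newton step.

Another family of methods repeatedly corrects a local loss by the global gradient (Shamir, Srebro and Zhang, 2014; Jordan, Lee and Yang, 2019; Fan, Guo and Wang, 2019). Under suitable conditions these gain a factor of about $n^{-1/2}$ per iteration, so $O(\log(mn)/\log n)$ iterations suffice.

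The work closest to ours is Salehkaleybar, Sharifnassab and Golestani (2019), cited below as SSG. For $R=k=1$, their Multi-Resolution Estimator has error $\tilde O(\max\{\rho,\,2^{d/2}(mn)^{-1/2}\})$.

#### 1.1.2 Lower bounds

SSG proved a matching one-shot lower bound in fixed dimension. Sharifnassab, Salehkaleybar and Golestani (2021) treated non-convex losses in one shot. Interactive lower bounds for estimation, such as those of Braverman et al. (2016), count the total number of bits rather than rounds.

Lower bounds on rounds usually restrict the algorithm. Arjevani and Shamir (2015) and Lee et al. (2015) require the iterates to lie in certain linear spans, and the former ask for multi-round bounds without such assumptions. Duchi, Ruan and Yun (2018) and Woodworth et al. (2021) allow access to the loss only through an oracle. Assadi, Karpov and Zhang (2019) handle arbitrary protocols, but for linear programs split adversarially between two parties. None of these works bounds the rounds of arbitrary protocols on i.i.d. data.

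#### 1.1.3 One-shot vs. several-shot models

The usual way to pass from one round to many is round elimination (Miltersen et al., 1998; Sen and Venkatesh, 2008; Alon et al., 2015). It exploits independence between the players' inputs, which lets them embed a small instance into a large one. Here all the machines observe the same unknown loss, so their inputs are strongly dependent. Viola and Wigderson (2009) handled pointer chasing on trees when the inputs overlap in a fixed pattern. Sampling noise has no such pattern, and we need a different argument.

### 1.2 Our contributions

Table 1 lists the results. There $L$ is polynomial in $d$ and $\log(mn)$, and $c$ depends only on $k$.

| Budget | Assumptions | Error | Ref. |
|---|---|---|---|
| any $B$ | none | $\tilde\Omega(\max\{\rho^{S_R},(mn)^{-1/2}\})$ | Th. 1 |
| any $B$ | $d\ge\log(3RmB)$ | $\ge(c/\sqrt n)^{S_R}$ | Cor. 1 |
| $B\ge d\lceil\log_2 mn\rceil$ | none | $\le(L\rho)^{S_R}+L(mn)^{-1/2}$ | Th. 2 |
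| any $B$ | $m\ge L$ | $\le(L\rho)^{S_R}+L(mn)^{-1/2}$ | Th. 3 |

*Table 1: Summary of results.*

The bounds say that an optimal round turns an error $e$ into $(\rho e)^k$. In high dimension with $k=1$, order $\log(mn)/\log n$ rounds are therefore necessary, even with exponentially long messages. For $k\ge2$ the optimal convergence is doubly exponential, and we identify its exponent. For example, the optimal two-round term for $k=2$ is $n^{-3}(mB)^{-6/d}$, compared with $n^{-2}$ for the Newton step.

### 1.3 Outline

Section 2 defines the model. Section 3 gives the lower bound, and Section 4 gives the algorithm and the resulting round complexity. Section 5 treats very short messages, and Section 6 discusses what remains open. The proofs are in the appendices.

## 2 Problem Definition

Let $\Theta$ be the closed unit ball of $\mathbb R^d$, and let $P$ be an unknown distribution over functions on $\Theta$. Put
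$$F=\mathbb E_{f\sim P}[f],\qquad \theta^*=\operatorname*{argmin}_{\Theta}F.$$
Fix an integer $k\ge1$ and a number $\lambda\in(0,1/4]$. Derivatives are measured in the Euclidean operator norm.

**Assumption 1 (Smoothness).** Every sample $f$ is $k$ times continuously differentiable, $\|D^jf\|\le1$ on $\Theta$ for $1\le j\le k$, and $D^kf$ is $1$-Lipschitz.

**Assumption 2 (Convexity).** Every sample is convex, $\nabla F(\theta^*)=0$, and $\langle\nabla F(x)-\nabla F(y),x-y\rangle\ge\lambda\|x-y\|^2$ for all $x,y\in\Theta$.

We call such a $P$ *admissible*. Each machine $i\le m$ receives $n$ independent samples from $P$, and $F_i$ denotes their average.

In each of $R$ rounds, the machines simultaneously send $B$ bits each to the server, which forwards all messages to all machines. A message may be any function of the sender's index, its samples, the earlier messages, and shared randomness. The server has no samples. After round $R$ it outputs $\hat\theta$.

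The *minimax error* $\mathcal E_R$ is the infimum of all $\varepsilon$ such that some protocol has $\Pr(\|\hat\theta-\theta^*\|>\varepsilon)\le1/4$ for every admissible $P$.

For $R=k=1$ this is the model of SSG, with two differences. Their domain is a cube, which changes only constants in our proofs when $d$ is fixed. Their machines also have no indices. Indices make our lower bound stronger, and our algorithms use them to divide the work.

Throughout, $mn\ge4$, $\log$ is the natural logarithm, and
$$\zeta=(mn)^{-1/2},\qquad b=\lceil\log_2mn\rceil,\qquad L=\big(d\log(mn)/\lambda\big)^{C},$$
where $C$ is a sufficiently large constant depending only on $k$.

## 3 Main Lower Bound

**Theorem 1.** *There is $c>0$, depending only on $k$, such that the following holds for all $m,n,d,B,R$. For every protocol there is an admissible $P$ under which, with probability at least $1/3$,*
$$\|\hat\theta-\theta^*\|\ \ge\ \max\left\{\left(\frac{c\,\rho}{\big(R^2\log(3RmB)\big)^{1/d}}\right)^{S_R},\ \frac c{\sqrt{mn}}\right\}.$$

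The proof is in Appendix B. It is a reduction from the following game.

Let $\mathcal A$ be an alphabet of size $N\ge3$. A channel $\Gamma(z|a)$ from $\mathcal A$ to a finite set is *$\Lambda$-weak* if
$$\sum_z\max_a\Gamma(z|a)\le\Lambda\qquad\text{and}\qquad\sum_z\min_a\Gamma(z|a)\ge1/\Lambda .$$

**Definition 1 (Noisy pointer chasing of depth $R$).** Consider the tree of words over $\mathcal A$ of length at most $R$.

- Each internal node $u$ has a uniform label $X_u\in\mathcal A$. Each leaf $u$ has a uniform sign $W_u$. All of these are independent.
- Machine $i$ sees all the signs. For each internal node $u$ it also sees $Z_{i,u}\sim\Gamma(\cdot|X_u)$, with independent noise for each pair $(i,u)$.
- The labels define a path by $u_0=\emptyset$ and $u_{t+1}=u_tX_{u_t}$.

The machines communicate as in Section 2. They win if the server outputs $W_{u_R}$.

**Lemma 1.** *If $\Gamma$ is $\Lambda$-weak, then every $R$-round protocol wins the game of depth $R$ with probability at most*
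$$\frac12+3R\Lambda\sqrt{\frac{mB\log N}{N}} .$$

The proof is in Appendix C. To make the machines' inputs independent outside the relevant subtree, we reveal all the labels there. Without noise this would be fatal. A message could be the parity of one bit from each subtree, and revealing the other subtrees would then expose the relevant bit. Noise rules this out.

**Insight 1.** *A short message computed from noisy views of many independent objects says little about a typical one of them, even to someone who knows all the others exactly.*

We represent the tree by nested balls. In each ball the loss has a linear tilt, whose mean points to the next ball and is too small for one machine to identify. The hidden tilt and the localized perturbations come from the one-shot proof of SSG. Nested packings were used in an oracle model by Duchi, Ruan and Yun (2018).

Since $R^2mB\log(3RmB)\le(3RmB)^3$, Theorem 1 has a dimension-free consequence.

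**Corollary 1.** *If $d\ge\log(3RmB)$, then $\mathcal E_R\ge(c/\sqrt n)^{S_R}$ for some $c>0$ depending only on $k$.*

## 4 The Iterated Multi-Resolution Algorithm and its Error Upper Bound

In each round the server builds a piecewise polynomial model of $\nabla F$ near $\theta^*$ from multi-resolution differences, extending the scheme of SSG. Up to an additive term of order $\zeta$, the model's Taylor expansions are more accurate, by a factor $\sqrt n$, than the Taylor remainder that the model omits. Each machine then estimates this remainder from its own data, in the spirit of Shamir, Srebro and Zhang (2014) and Jordan, Lee and Yang (2019). It thus gains a factor $\sqrt n$ before the next round begins.

Let $T_yf$ be the Taylor polynomial of degree $k$ of $f$ at $y$. For a formal symbol $\bot$, set $T_\bot f=0$. Assume $B\ge db$, and put
$$H=\left\lfloor\frac{(m-1)\lfloor B/b\rfloor}{(b+1)(d+1)^{k+1}}\right\rfloor,\qquad t=\min\Big\{b,\Big\lfloor\frac{\log_2H}{d}\Big\rfloor\Big\},\qquad g_l=\min\{m-1,\lfloor H2^{-ld}\rfloor\}.$$

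A round starts with a public radius $w\in[\zeta,2]$ and a private point $\theta^i\in\Theta$ at each machine. The analysis will show that $\|\theta^i-\theta^*\|\le w$. Initially $\theta^i$ minimizes $\|\nabla F_i\|$. The messages are formed as follows.

- **Pilot.** Machine 1 sends $\theta^1$, rounded to $b$ bits per coordinate. Call the result $\bar\theta$. If $H=0$, the server outputs $\bar\theta$ and the protocol ends.

- **Cubes.** For $s=0,\dots,d$, tile $\mathbb R^d$ by the grid of half-open cubes of side $7(d+1)w$ that has a corner at $7sw(1,\dots,1)$. Such diagonal shifts appear in Chan (1998). For $l=0,\dots,t$, divide each tile into $2^{ld}$ equal subcubes of level $l$. A public rule gives each subcube that meets $\Theta$ an *anchor* in the intersection.

- **Tasks.** A task consists of a shift $s$, a level $l$, one of the $2^{ld}$ positions in a tile, and a multi-index $\alpha$ with $1\le|\alpha|\le k$. To answer it, machine $i$ takes the tile of shift $s$ that contains $\theta^i$, and the subcube in the given position. Let $x$ be its anchor and $y$ the anchor of its parent, with $y=\bot$ if $l=0$. The answer is
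$$\partial^\alpha(F_i-T_yF_i)(x)\in[-2^k,2^k],$$
rounded to $b$ bits. It is $0$ if the subcube misses $\Theta$.

- **Assignment.** The tasks are dealt cyclically to machines $2,\dots,m$, each task of level $l$ going to the next $g_l$ machines. There are at most $(b+1)(d+1)^{k+1}H$ answers in total, so no machine sends more than $\lfloor B/b\rfloor$ of them.

The server chooses the first $s$ for which the $\ell_\infty$-ball of radius $3w$ about $\bar\theta$ lies in a single tile $\mathcal C$. It uses only the tasks with this shift.

For $\theta\in\mathcal C\cap\Theta$, let $x_0,\dots,x_t$ be the anchors of the subcubes containing $\theta$. Let $p_l$ be a polynomial of degree at most $k$ whose partial derivatives at $x_l$ are the averaged answers for that subcube. Define
$$G(\theta)=\sum_{l=0}^t\nabla p_l(\theta),\qquad G_i(\theta)=G(\theta)+\nabla(F_i-T_{x_t}F_i)(\theta).$$
The server's estimate $\hat\theta$ minimizes $\|G\|$, and the new point $\theta^i$ of machine $i$ minimizes $\|G_i\|$. Both minimizations are over $\mathcal C\cap\Theta$, to additive accuracy $\zeta$. The radii and the last round follow a deterministic schedule, given in Appendix D.3.

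**Theorem 2.** *Let $B\ge d\lceil\log_2mn\rceil$. For every $R\ge1$ and every admissible $P$, with probability at least $1-1/(mn)$ the algorithm returns*
$$\|\hat\theta-\theta^*\|\le(L\rho)^{S_R}+\frac L{\sqrt{mn}} .$$

The proof is in Appendix D. For fixed $d,k,R,\lambda$, Theorems 1 and 2 agree up to polylogarithmic factors. The bound also has no factor $2^{d/2}$, whose removal SSG posed as a problem. As a result, the two theorems give the exact exponent even when the dimension grows.

**Corollary 2 (Number of rounds).** *Fix $k,\lambda,R$. Let $mn\to\infty$ with $d=(mn)^{o(1)}$ and $B\ge db$, and suppose that*
$$\frac{\log(mn)}{\log n+\frac2d\log(mB)}\longrightarrow q\in(0,\infty).$$
*Then $\mathcal E_R=(mn)^{-\frac12\min\{1,\,S_R/q\}+o(1)}$. The least $R$ with $\mathcal E_R=(mn)^{-1/2+o(1)}$ is*
$$\lceil q\rceil\quad\text{if }k=1,\qquad\qquad\Big\lceil\log_k\Big(1+\frac{k-1}k\,q\Big)\Big\rceil\quad\text{if }k\ge2 .$$

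Indeed, $\rho=(mn)^{-1/(2q)+o(1)}$, while $L$ and $\log(3RmB)$ are $(mn)^{o(1)}$. The last claim follows by solving $S_R\ge q$.

If $n$ and $d$ are fixed and $B=m^{o(1)}$, then $q=d/2$. If instead $d\to\infty$, $m=n^\gamma$ and $B=n^{O(1)}$, then $q=1+\gamma$. In this second regime, $R$ rounds support up to $n^{S_R-1}$ machines and no higher power of $n$. Table 2 lists these thresholds.

| | $R=1$ | $R=2$ | $R=3$ |
|---|---|---|---|
| $k=1$ | $n^0$ | $n$ | $n^2$ |
| $k=2$ | $n$ | $n^5$ | $n^{13}$ |
| $k=3$ | $n^2$ | $n^{11}$ | $n^{38}$ |

*Table 2: The largest number of machines compatible with the centralized rate in growing dimension.*

## 5 Learning under Tiny Communication Budget

Theorem 1 holds for every $B\ge1$. It stays tight even when a message is too short to carry a single number.

**Theorem 3.** *If $m\ge L$, then for every $B\ge1$ some randomized protocol satisfies the conclusion of Theorem 2.*

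The proof is in Appendix E. Each task goes to a team of machines, which encodes the answer at several scales at once. This coarse-to-fine encoding is similar to that of Cai and Wei (2020).

SSG showed that the one-shot error stays bounded away from zero when $n=1$ and $B$ is constant. Their proof assumes that all machines use the same encoding rule. Theorem 3 shows that the obstruction disappears when machines know their indices.

## 6 Discussion

We determined how rounds, bits, samples, dimension and smoothness trade off in strongly convex federated learning. An optimal round has three effects. Local data shrink the uncertainty by $\sqrt n$. Communication divides the remaining region into about $mB$ cells. Smoothness then raises the cell width to the power $k$. Theorem 1 shows that no protocol does substantially better.

Our bounds differ by a factor $L^{O(S_R)}$. They therefore leave open the logarithmic factors, the dependence on $\lambda$, and the exact exponent when $d$ is a power of $n$. We do not charge for the server's broadcast, and we make no claim that the local searches are computationally efficient. The constant-budget conjecture of SSG concerns machines without indices, and it is not settled here.

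# Appendices

## A Preliminaries

### A.1 Standard inequalities

Information is measured in nats, so a $B$-bit message has entropy at most $B$. We use Hoeffding's inequality and the following standard facts.

- **(F1)** $d_{TV}(\mu,\nu)\le\sqrt{\mathrm{KL}(\mu\|\nu)/2}$, and $\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2\le\mathrm{KL}(\mu\|\nu)$.
- **(F2)** If $Y_1,\dots,Y_N$ are independent given $K$, then $\sum_aI(M;Y_a|K)\le I(M;Y_1,\dots,Y_N|K)$.
- **(F3)** For a law $\nu$ on sign vectors, let $\Delta(\nu)$ be its KL divergence from the uniform law. Then $\Delta(\nu)$ is at least the sum of $\Delta$ over marginals on disjoint sets of coordinates. Also, $\mathbb E\,\Delta(P_{W|Y})=\Delta(P_W)+I(W;Y)$.

### A.2 A data processing inequality for weak channels

We need a strong data processing inequality from the observation back to the label. The tensorization step is classical (Ahlswede and Gács, 1976).

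**Lemma 2.** *Let $X=(X_j)$ be finitely many independent uniform labels. Let $Z=(Z_j)$ be their images under independent uses of a $\Lambda$-weak channel. If $U-Z-X$ is a Markov chain, then*
$$I(U;Z)\le\kappa\,I(U;Z|X),\qquad\kappa=7\Lambda\log N.$$

*Proof.* First consider a single pair, with law $P_{XZ}$. Take any $Q_Z\ll P_Z$, and put $Q_{XZ}=Q_ZP_{X|Z}$, $\phi=Q_Z/P_Z$ and $g=Q_X/P_X$. Then $0\le g\le N$ and $\mathbb Eg=1$, where expectations are under $P_X$. By the chain rule and (F1),
$$\begin{aligned}\mathrm{KL}(Q_Z\|P_Z)-\mathrm{KL}(Q_X\|P_X)&=\mathrm{KL}(Q_{XZ}\|Q_X\Gamma)\\&\ge\sum_{z,a}\frac{\Gamma(z|a)}N\Big(\sqrt{\phi(z)}-\sqrt{g(a)}\Big)^2\ \ge\ \frac{\operatorname{Var}\sqrt g}{\Lambda}.\end{aligned}$$
The last step replaces $\Gamma(z|a)$ by its minimum over $a$. Moreover,
$$\operatorname{Var}\sqrt g=1-(\mathbb E\sqrt g)^2\ge1-\mathbb E\sqrt g=\tfrac12\mathbb E(\sqrt g-1)^2.$$

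The function $\varphi(s)=2s^2\log s-s^2+1$ has $\varphi(1)=\varphi'(1)=0$, and $\varphi''\le4+2\log N$ on $(0,\sqrt N]$. Hence
$$\mathrm{KL}(Q_X\|P_X)=\mathbb E\varphi(\sqrt g)\le(2+\log N)\,\mathbb E(\sqrt g-1)^2\le6\log N\cdot\operatorname{Var}\sqrt g.$$
It follows that $\mathrm{KL}(Q_X\|P_X)\le\eta\,\mathrm{KL}(Q_Z\|P_Z)$ with $\eta=1-1/\kappa$. Averaging over $Q_Z=P_{Z|U}$ gives $I(U;X)\le\eta I(U;Z)$ for a single pair.

For several pairs, regard each $X_j$ as generated from $Z_j$ with independent noise. Then
$$I(U;X)=\sum_jI(U,X_{<j};X_j)\le\eta\sum_jI(U,X_{<j};Z_j)\le\eta\sum_jI(U,Z_{<j};Z_j)=\eta I(U;Z).$$
The lemma follows because $I(U;Z|X)=I(U;Z)-I(U;X)$. ∎

## B Proof of Theorem 1

### B.1 The alphabet and the channel

Let $N_0=324R^24^dmB$ and $N=\lceil2N_0\log N_0\rceil$. Since $N\le N_0^2$, we have $N/\log N\ge N_0$. Therefore, with an absolute constant $C_0$,
$$3R\,2^d\sqrt{\frac{mB\log N}N}\le\frac16,\qquad N^{1/d}\le C_0\big(R^2mB\log(3RmB)\big)^{1/d}.\tag{1}$$

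Put $\tau=N^{-1/d}/3$. A ball of radius $\tau\sqrt d$ has volume at most $(\tau\sqrt{2\pi e})^d\le(6\tau)^d$. A maximal $\tau\sqrt d$-separated subset of $[-1,1]^d$ therefore has at least $(3\tau)^{-d}=N$ points. Let $\mathcal A$ consist of $N$ of them.

On input $a$, the channel $\Gamma$ outputs $n$ independent vectors in $\{\pm1\}^d$. Each has independent coordinates and mean $a/(5\sqrt n)$.

To see that $\Gamma$ is $2^d$-weak, let $p_\mu$ be the law of $n$ independent signs of mean $\mu$, where $|\mu|\le\mu_0=1/(5\sqrt n)$. Its Fisher information is $n/(1-\mu^2)$. By Cauchy–Schwarz,
$$\sum_z\Big(\max_\mu p_\mu(z)-\min_\mu p_\mu(z)\Big)\le\int_{-\mu_0}^{\mu_0}\sum_z|\partial_\mu p_\mu(z)|\,d\mu\le2\mu_0\sqrt{\frac n{1-\mu_0^2}}<\frac12.\tag{2}$$
Thus $\sum_z\max_\mu p_\mu(z)\le3/2$ and $\sum_z\min_\mu p_\mu(z)\ge1/2$. Taking the product over the $d$ coordinates proves the claim.

### B.2 The hard distributions

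Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. For $\|v\|\le1$ let
$$\psi_v(x)=\langle v,x\rangle\,\chi(\|x\|^2).$$
All derivatives of $\langle v,x\rangle$ and $\|x\|^2$ have norm at most $2$ on the unit ball. By the chain rule, $\|D^j\psi_v\|\le C_k$ for $1\le j\le k+1$, where $C_k\ge1$ does not depend on $d$.

Set $\beta=1/(4C_k)$ and define scales by
$$h_0=1,\qquad\varepsilon_t=\beta h_t^k,\qquad h_{t+1}=\frac{\tau\varepsilon_t}{15\sqrt n}.$$
Define centers by $x_\emptyset=0$ and $x_{ua}=x_u+\varepsilon_{|u|}\,a/(5\sqrt{nd})$. Node $u$ is represented by the closed ball of radius $h_{|u|}$ about $x_u$.

Let $|u|=t$. The centers of the children of $u$ are $3h_{t+1}$-separated, so their balls are disjoint. These balls lie within distance $\varepsilon_t/5+h_{t+1}<h_t/2$ of $x_u$. Consequently the shells
$$\{\theta:\ h_{|u|}/2\le\|\theta-x_u\|\le h_{|u|}\}$$
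are pairwise disjoint over all nodes $u$.

Given labels $X$ and signs $W$, define a distribution $P_{X,W}$ as follows. Independently for each internal node $u$, draw $\xi_u\in\{\pm1\}^d$ with independent coordinates and mean $X_u/(5\sqrt n)$. For each leaf put $\xi_u=W_u\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. The sample is
$$f(\theta)=\frac14\|\theta\|^2-\frac12\sum_u\varepsilon_{|u|}h_{|u|}\;\psi_{\xi_u/\sqrt d}\Big(\frac{\theta-x_u}{h_{|u|}}\Big).\tag{3}$$

**Claim 1.** *$P_{X,W}$ is admissible, and $\theta^*=x_{u_R}+\varepsilon_RW_{u_R}\mathbf 1/\sqrt d$.*

*Proof.* For $2\le j\le k+1$, the $j$-th derivative of the term of node $u$ vanishes off its shell. On the shell its norm is at most $\frac12C_k\beta h_{|u|}^{k+1-j}\le\frac18$. The shells are disjoint, so $\frac38I\preceq\nabla^2f\preceq\frac58I$, and $\|D^jf\|\le\frac18$ for $3\le j\le k+1$.

A point lies in at most one ball of each depth. Hence $\|\nabla f\|\le\frac12+\frac18\sum_th_t^k\le1$ on $\Theta$.

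Within distance $h_R/2$ of $x_{u_R}$, only the terms of $u_0,\dots,u_R$ contribute to (3), and each of them is affine. Taking expectations there,
$$2\nabla F(\theta)=\theta-\sum_{t<R}\frac{\varepsilon_tX_{u_t}}{5\sqrt{nd}}-\frac{\varepsilon_RW_{u_R}\mathbf 1}{\sqrt d}=\theta-x_{u_R}-\frac{\varepsilon_RW_{u_R}\mathbf 1}{\sqrt d}.$$
The zero of this expression lies in that region, since $\varepsilon_R\le h_R/4$. ∎

### B.3 Proof of the first bound

In the game with channel $\Gamma$, each machine can turn its input into $n$ functions of the form (3). Given $(X,W)$, all $mn$ functions are i.i.d. from $P_{X,W}$. So the machines can run any learning protocol.

The points $x_u\pm\varepsilon_R\mathbf 1/\sqrt d$, over all leaves $u$, are $2\varepsilon_R$-separated. Let the server output the sign of the one nearest to $\hat\theta$. It wins whenever $\|\hat\theta-\theta^*\|<\varepsilon_R$. By Lemma 1 and (1), this has probability at most $2/3$. Hence for some $(X,W)$, the error is at least $\varepsilon_R$ with probability at least $1/3$.

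Put $y=\beta\tau/(15\sqrt n)$. Then $\varepsilon_0=\beta$ and $\varepsilon_{t+1}\ge(y\varepsilon_t)^k$, so
$$\varepsilon_R\ge y^{S_R}\beta^{k^R}\ge\Big(\frac{\beta^2}{45\sqrt n\,N^{1/d}}\Big)^{S_R}.$$
Together with (1), this gives the first bound.

### B.4 Proof of the $\Omega(1/\sqrt{mn})$ bound

This is the usual two-point argument. Let $f(\theta)=\frac14\|\theta\|^2-\frac12\xi\theta_1$, where $\xi$ is a sign of mean $\zeta/5$ or $-\zeta/5$. The two minimizers are $2\zeta/5$ apart. By (2), with $mn$ in place of $n$, the two laws of the pooled data are within total variation $1/4$. Under one of them, the error is at least $\zeta/5$ with probability at least $3/8$.

Choosing the distribution that gives the larger of the two bounds proves Theorem 1. ∎

## C Proof of Lemma 1

Put $\delta=\Lambda\sqrt{mB\log N/N}$. We may assume $\delta\le1$.

We allow the vector $W$ of signs to have any law $\nu$, independent of the labels and observations. We show by induction on $r$ that an $r$-round protocol wins the game of depth $r$ with probability at most
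$$\frac12+2r\delta+\sqrt{\frac{\Delta(\nu)+(r-1)mB}{2N}}.\tag{4}$$
For uniform $\nu$ and $r=R$, the last term is at most $R\delta$, which gives the lemma. In proving (4) we may fix the shared randomness, so the protocol is deterministic. Write $A=X_\emptyset$.

### C.1 One round

Let $\Lambda_0=\sum_z\max_a\Gamma(z|a)\le\Lambda$. Generate each $Z_{i,\emptyset}$ by rejection sampling. Draw i.i.d. candidates $z_{i,1},z_{i,2},\dots$ from the law $\max_a\Gamma(\cdot|a)/\Lambda_0$. Accept a candidate $z$ with probability $\Gamma(z|A)/\max_a\Gamma(z|a)$, and keep the first one accepted. Let $\omega$ collect all the candidates and the uniform variables used to decide acceptance. It is independent of $(A,W)$.

Each trial succeeds with probability $1/\Lambda_0$. Put $\ell=\lceil\Lambda\log N\rceil$. Except with probability $me^{-\ell/\Lambda}\le m/N\le\delta$, every machine accepts one of its first $\ell$ candidates.

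Let $\mathcal M$ be the table of the messages that machine $i$ would send on input $(z_{i,j},W)$, for all $i\le m$ and $j\le\ell$. It has $\ell mB\le2N\delta^2$ bits. Outside the exceptional event, the output is a function of $(A,\omega,\mathcal M)$.

The label $A$ is uniform and independent of $(W,\omega,\mathcal M)$. By (F3),
$$\mathbb E\,\Delta(P_{W_A|A,\omega,\mathcal M})=\frac1N\sum_a\mathbb E\,\Delta(P_{W_a|\omega,\mathcal M})\le\frac{\Delta(\nu)+\ell mB}N.$$
By (F1) and Jensen's inequality, the winning probability is at most $\frac12+\delta+\sqrt{\Delta(\nu)/(2N)+\delta^2}$. This implies (4) for $r=1$.

### C.2 The first messages say little about the relevant subtree

Let $r\ge2$, and let $M=(M_1,\dots,M_m)$ be the messages of the first round. For $a\in\mathcal A$, write $X^a$, $Z_i^a$ and $W^a$ for the labels, observations and signs in the subtree rooted at $a$. The superscript $-a$ refers to the other $N-1$ subtrees. Put
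$$V=(X^A,Z_1^A,\dots,Z_m^A),\qquad K=(A,X^{-A},W),\qquad O_i=(Z_{i,\emptyset},Z_i^{-A}).$$
We use two facts.

1. $V$ is independent of $K$. It has the law of the labels and observations in the game of depth $r-1$.
2. Given $(V,K)$, the $O_i$ are independent, and their laws depend only on $K$. The message $M_i$ is a function of $(O_i,Z_i^A,K)$.

**Claim 2.** $I(V;K,M)\le7\delta^2$.

*Proof.* Given $(V,K)$, the messages are independent, and the law of $M_i$ depends on $V$ only through $Z_i^A$. Subadditivity of entropy gives
$$I(V;K,M)=I(V;M|K)\le\sum_iI(M_i;Z_i^A|K)\le\sum_iI(M_i;Z_i^A|K,Z_{i,\emptyset}).\tag{5}$$
The last step holds because $Z_i^A$ and $Z_{i,\emptyset}$ are independent given $K$.

Let $M_i^z$ be the message that machine $i$ would send if its root observation were $z$. The pair $(A,Z_{i,\emptyset})$ is independent of everything below the root. So the $i$-th term on the right of (5) equals
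$$\sum_{z}\sum_a\frac{\Gamma(z|a)}N\,I(M_i^z;Z_i^a\,|\,X^{-a},W).\tag{6}$$

Condition on $W$ and take $U=(M_i^z,X^{-a})$. Then $U-Z_i^a-X^a$ is a Markov chain, and $X^{-a}$ is independent of $(X^a,Z_i^a)$. Let $\mathbf X$ denote all the labels below the root. Lemma 2 gives
$$I(M_i^z;Z_i^a\,|\,X^{-a},W)\le\kappa\,I(M_i^z;Z_i^a\,|\,\mathbf X,W).$$
The blocks $Z_i^a$, for $a\in\mathcal A$, are independent given $(\mathbf X,W)$. By (F2), the right sides sum over $a$ to at most $\kappa B$.

Hence (6) is at most $\kappa B\sum_z\max_a\Gamma(z|a)/N\le\kappa B\Lambda/N$. Summing over $i$ gives $7\delta^2$. ∎

### C.3 Eliminating the first round

By fact 2, conditioning on $M$ constrains each $O_i$ separately. So the $O_i$ remain independent given $(V,K,M)$, and the conditional law of $O_i$ depends only on $(K,M_i,Z_i^A)$. Call this law $\pi_i(\cdot|K,M_i,Z_i^A)$. Define it arbitrarily when the conditioning is impossible.

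Let $Y=(A,X^{-A},M)$, so that $(Y,W)$ carries the same information as $(K,M)$. For each value $y$ of $Y$, let $\nu_y$ be the law of $W^A$ given $Y=y$. We build an $(r-1)$-round protocol $\Pi_y$ for the game of depth $r-1$ with sign law $\nu_y$.

- The machines regard their input as the subtree rooted at $A$.
- Using shared randomness, they extend $W^A$ to $W$ according to its conditional law given $Y=y$ and $W^A$. They obtain the same $W$, because they all see $W^A$.
- Each machine $i$ independently draws $O_i$ from $\pi_i$.
- They run rounds $2,\dots,r$ of the original protocol, with first messages $M$. The server uses the original output rule.

Draw $y$ from the law of $Y$. In this simulation, $(V,Y,W)$ has law $P_V\otimes P_{Y,W}$. In the original game it has law $P_{V,Y,W}$. Everything else is generated from this triple in the same way in both cases, and the sign to be guessed is the same. By Claim 2 and (F1), the two winning probabilities differ by at most $\sqrt{7\delta^2/2}\le2\delta$.

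Finally, $W$ is independent of $(A,X^{-A})$. By (F3),
$$\mathbb E\,\Delta(\nu_Y)\le\mathbb E\,\Delta(P_{W|Y})=\Delta(\nu)+I(W;Y)\le\Delta(\nu)+mB.$$
Apply the induction hypothesis to each $\Pi_y$ and average, using concavity of the square root. This gives (4) for $r$. ∎

## D Proof of Theorem 2

We write $x\lesssim y$ if $x\le(d\log(mn)/\lambda)^{C'}y$ for some $C'$ depending only on $k$. Adopt the convention $\|x-\bot\|=1$. By Assumption 1 and Taylor's theorem,
$$\|D^j(f-T_yf)(x)\|\le\|x-y\|^{k+1-j}\qquad(1\le j\le k,\ \ x\in\Theta,\ \ y\in\Theta\cup\{\bot\}).\tag{7}$$
The same bound holds for $F$ and for each $F_i$.

### D.1 Uniform concentration

For a set $J$ of machines, let $E_J=|J|^{-1}\sum_{i\in J}F_i-F$. The next lemma is uniform in $x$ and $y$, which lets every round reuse the same samples.

**Lemma 3.** *With probability at least $1-1/(2mn)$,*
$$\|D^j(E_J-T_yE_J)(x)\|\lesssim\frac{\|x-y\|^{k+1-j}}{\sqrt{n|J|}}+\zeta\tag{8}$$
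*for all $j,x,y$ as in (7), and for every nonempty $J$ that is a union of at most two intervals of $\{1,\dots,m\}$.*

*Proof.* Fix $J,x,y$ and a partial derivative of order $j$. Applied to $E_J-T_yE_J$ at $x$, it is a centered average of $n|J|$ i.i.d. variables bounded by (7). By Hoeffding's inequality, its absolute value exceeds $\|x-y\|^{k+1-j}\sqrt{2u/(n|J|)}$ with probability at most $2e^{-u}$.

Take a $\zeta$-net of $\Theta$ of size at most $(3/\zeta)^d$. There are at most $m^4$ sets $J$ and at most $(d+1)^k$ partial derivatives. So $u=O_k(d\log mn)$ suffices for a union bound over these choices and over the net points, including $y=\bot$. Passing from entries to the operator norm costs a factor of at most $d^{k/2}$.

It remains to pass from the net to $\Theta$. For $y\in\Theta$,
$$D^j(f-T_yf)(x)=D^jf(x)-\sum_{i=j}^k\frac{D^if(y)[x-y]^{i-j}}{(i-j)!}.$$
This expression and $\|x-y\|^{k+1-j}$ are both $O_k(1)$-Lipschitz in $(x,y)$. For $y=\bot$, the map $x\mapsto D^jf(x)$ is $1$-Lipschitz. The extension therefore costs an additive $O_k(\zeta)$. ∎

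From now on we assume (8). We also use the following consequence of strong convexity. Suppose a vector field is within $\eta$ of $\nabla F$ on a subset of $\Theta$ that contains $\theta^*$. If $\theta$ minimizes the norm of the field on that set to accuracy $\zeta$, then
$$\lambda\|\theta-\theta^*\|\le\|\nabla F(\theta)\|\le2\eta+\zeta.\tag{9}$$

By (8) and (9), the initial points satisfy $\|\theta^i-\theta^*\|\lesssim n^{-1/2}$. If $H=0$, then $m\lesssim1$, so $\|\bar\theta-\theta^*\|\lesssim\zeta$ and the theorem holds. We may thus assume $H\ge1$. In that case
$$mB\lesssim H,\qquad g_l\ge1,\qquad\frac1{g_l}\lesssim\frac1m+\frac{2^{ld}}H\qquad(0\le l\le t).\tag{10}$$

### D.2 One round

**Lemma 4.** *Let $w\in[\zeta,2]$ and $e=(w(mB)^{-1/d})^k$. Suppose that $\|\theta^i-\theta^*\|\le w$ for all $i$ at the start of a round. Then at its end*
$$\|\hat\theta-\theta^*\|\lesssim e+\zeta,\qquad\qquad\|\theta^i-\theta^*\|\lesssim\frac e{\sqrt n}+\zeta\quad\text{for all }i.$$

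*Proof.* **The machines agree on a tile.** A closed interval of length $6w$ contains at most one point of $7w\mathbb Z$. Each coordinate therefore rules out at most one of the $d+1$ shifts, and the server can choose $s$.

The pilot's rounding error is at most $2^{-b}\le w$ per coordinate. So $\theta^*$ and all the $\theta^i$ are within $3w$ of $\bar\theta$ in $\ell_\infty$, and they lie in $\mathcal C$. Thus all answers with shift $s$ refer to the tile $\mathcal C$.

**The model is accurate.** Fix $\theta\in\mathcal C\cap\Theta$ with anchors $x_0,\dots,x_t$, and put $x_{-1}=\bot$. In this appendix, $h_l=7(d+1)\sqrt d\,w\,2^{-l}$ denotes the diameter of a subcube of level $l$. Define
$$q_l=p_l-(T_{x_l}F-T_{x_{l-1}}F).$$
The sum telescopes, so $G(\theta)-\nabla T_{x_t}F(\theta)=\sum_l\nabla q_l(\theta)$.

At $x_l$, the polynomial $T_{x_l}F-T_{x_{l-1}}F$ has the same derivatives up to order $k$ as $F-T_{x_{l-1}}F$. Each task is answered by a set of $g_l$ machines covered by Lemma 3, and the rounding error is at most $2^k\zeta$. For $l\ge1$ we have $\|x_l-x_{l-1}\|\le2h_l$, so (8) gives
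$$\|D^jq_l(x_l)\|\lesssim\frac{h_l^{k+1-j}}{\sqrt{ng_l}}+\zeta\qquad(1\le j\le k).\tag{11}$$
For $l=0$ it gives $\|D^jq_0(x_0)\|\lesssim(ng_0)^{-1/2}+\zeta\lesssim\zeta$.

Expand $\nabla q_l$ about $x_l$. Using $\|\theta-x_l\|\le\min\{h_l,2\}$, the bound $h_0\lesssim1$, and (10), we get
$$\|\nabla q_l(\theta)\|\lesssim\frac{h_l^k}{\sqrt{ng_l}}+\zeta\lesssim\frac{h_l^k\,2^{ld/2}}{\sqrt{nH}}+\zeta .$$
The last fraction is geometric in $l$, so it is largest at an endpoint. At $l=0$ it is $\lesssim\zeta$. At $l=t$ it is at most $h_t^k/\sqrt n$, since $2^{td}\le H$.

Also $2^{-t}\le\max\{2^{-b},2H^{-1/d}\}$, which gives $h_t^k\lesssim e+\zeta$. Summing over the at most $b+1$ levels,
$$\|G(\theta)-\nabla T_{x_t}F(\theta)\|\lesssim\frac e{\sqrt n}+\zeta.\tag{12}$$

**The new points are accurate.** By (7) and (12), $\|G-\nabla F\|\lesssim e+\zeta$ on $\mathcal C\cap\Theta$. For machine $i$,
$$G_i-\nabla F=(G-\nabla T_{x_t}F)+\nabla\big(E_{\{i\}}-T_{x_t}E_{\{i\}}\big).$$
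By (12) and (8), this has norm $\lesssim e/\sqrt n+\zeta$. Both conclusions now follow from (9). ∎

### D.3 The schedule

Let $L_1$, with $1\le L_1\lesssim1$, dominate the implicit factors in Lemma 4 and in the bound on the initial points. It depends on neither $w$ nor $R$. Round $r$ uses the radius $w_r$, where
$$w_1=\min\Big\{2,\frac{L_1}{\sqrt n}\Big\},\qquad e_r=\big(w_r(mB)^{-1/d}\big)^k,\qquad w_{r+1}=\min\Big\{2,\ L_1\Big(\frac{e_r}{\sqrt n}+\zeta\Big)\Big\}.$$
The protocol stops after round $R$, or after the first round with $w_r\le2L_1\zeta$ if that comes earlier. By induction, Lemma 4 applies in every round. The server's error after round $r$ is thus at most $L_1(e_r+\zeta)$.

If the last round has $w_r\le2L_1\zeta$, then $e_r\le2^{k-1}w_r\lesssim\zeta$, and we are done.

Otherwise $e_r/\sqrt n>\zeta$ for every $1\le r<R$, so $w_{r+1}\le2L_1e_r/\sqrt n$. With $e_0=1$, this gives
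$$e_{r+1}\le(2L_1\rho\,e_r)^k\qquad(0\le r<R).$$
Hence $e_R\le(2L_1\rho)^{S_R}$, and the error is at most $(2L_1^2\rho)^{S_R}+L_1\zeta$. ∎

## E Proof of Theorem 3

If $B\ge db$, Theorem 2 applies. Otherwise $B^{1/d}\lesssim1$, so it suffices to treat $B=1$.

**Lemma 5.** *There is an integer $Q\lesssim1$ with the following property. Let $\sigma\ge\zeta$ and an integer $g\ge1$ be public. Suppose that $Qg$ consecutive machines hold numbers $v_i$ with $|v_i-\mu|\le\sigma$, where $|\mu|\le2^k$. They can simultaneously send one bit each so that, with probability at least $1-(mn)^{-4}$, the server learns the average of the $v_i$ over some interval of at least $g$ machines to within $\sigma/\sqrt g$.*

*Proof.* Let $P_j=2^{j+5}\sigma$ for $0\le j\le k+b$. To each $j$ and each offset $o\in\{0,\frac12\}$, assign a block of $g\lceil C_1\log mn\rceil$ consecutive machines. Each machine in that block sends a random bit whose mean is the fractional part of $v_i/P_j+o$.

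Take $C_1=C_1(k)$ large. By Hoeffding's inequality, with the stated probability the frequency of ones in every block is within $1/(32\sqrt g)$ of its mean.

The server decodes from $j=k+b$ downward. Suppose it knows $\mu$ to within $P_j/8$, which holds at the start with the estimate $0$. Then all the $v_i$ lie in a known interval of length $P_j/4+2\sigma<P_j/2$. For one of the two offsets, the fractional part is affine on this interval, with slope $1/P_j$.

The corresponding block reveals its own average to within $P_j/(32\sqrt g)$. This gives $\mu$ to within $P_j/32+\sigma\le P_j/16$, which is what the next step needs. At $j=0$ the block average is known to within $\sigma/\sqrt g$. ∎

We make two changes to the algorithm of Section 4.

**The pilot.** Reserve $dQ$ machines, and apply Lemma 5 to each coordinate of their points $\theta^i$, with $\sigma=w$ and $g=1$. This yields $\bar\theta$ with $\|\bar\theta-\theta^*\|_\infty\le2w$. All the $\theta^i$ are then within $3w$ of $\bar\theta$ in $\ell_\infty$, as before.

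**The tasks.** Redefine
$$H=\left\lfloor\frac{m-dQ}{Q(b+1)(d+1)^{k+1}}\right\rfloor,$$
and define $t$ and $g_l$ from this $H$. Since $m\ge L$, we have $H\ge1$ and (10) still holds.

Give each task of level $l$ its own interval of $Qg_l$ machines, and apply Lemma 5 with $g=g_l$. For the chosen shift, the role of $\mu$ is played by $\partial^\alpha(F-T_yF)(x)$. Take $\sigma$ to be the bound (8) for $|J|=1$, with $\|x-y\|$ replaced by $2h_l$, or by $1$ if $l=0$. The additional error $\sigma/\sqrt{g_l}$ obeys the same bound as the sampling error. So (11), its version for $l=0$, and Lemma 4 remain valid, with a larger $L_1$.

It remains to bound the failure probability. If $2L_1\rho>1/2$, then $(L\rho)^{S_R}\ge1$ and the output $0$ suffices. Otherwise $e_r\le2^{-r}$ until the stopping condition holds, so there are at most $b+1$ rounds. Lemma 5 is then used at most $m(b+1)$ times. All these uses succeed, except with probability $m(b+1)(mn)^{-4}\le1/(2mn)$. Adding the failure probability of Lemma 3 completes the proof. ∎
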